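# Debiasing Sparse Regression without Independence or Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on one coefficient of an $s$-sparse linear model whose errors are martingale differences and whose covariates may depend on all earlier data, as in autoregressions and bandit experiments. Existing debiasing results for such data restrict the dynamics and the precision matrix. We assume instead a conditional small-ball property for the target and the active covariates. Suppose also that the active columns have bounded root mean square, that all entries are polynomially bounded, and that the errors are nondegenerate with uniformly integrable squares. Then a polynomial-time estimator is $\sqrt n$-consistent whenever $s\log(np)=o(\sqrt n)$. After studentization it is asymptotically normal if the average error variance converges, even when the Gram matrix does not. For homoskedastic errors and a class of heavy-tailed linear processes, its intervals can be made at most $1+\kappa$ times as long as the classical ones, for any $\kappa>0$. If the small-ball property holds only over blocks of $m$ observations, the requirement becomes $s\log(np)=o(\sqrt{n/m})$. This order is sharp when $p\ge n$ and $s\le p^a$ with $a<1/2$. For sub-gaussian errors and polynomially bounded coefficients, an exponential-time estimator reaches the same threshold with the small-ball property for the target alone and no bound on the root mean squares, which allows unit roots and cointegration.

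**Keywords:** Self-normalization · Adaptive data · High-dimension · Inference · Regression

## 1 Introduction

In many high-dimensional regressions the covariates react to earlier outcomes. Macroeconomic series are regressed on their own past, and online experiments choose the next action from the rewards seen so far. Such data are often heavy-tailed, and the mechanism that generates the covariates is rarely known to the analyst.

For independent observations, the standard route to a confidence interval is the debiased lasso of Zhang & Zhang [27], van de Geer et al. [24] and Javanmard & Montanari [13]. Under sub-gaussian assumptions it requires $s=o(\sqrt n/\log p)$, and Cai & Guo [3] showed that this order is necessary. Voltarelli & Oliveira [25] recently observed that standardizing the columns allows one to replace sub-gaussian tails by finite moments. They require $s=o(n^{1/2-1/q-1/r}/\log p)$, where $q$ and $r$ reflect the available moments, and an $\ell^1$ bound on a column of the precision matrix. Their observations are i.i.d.

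The self-normalized inequalities behind [25] have martingale versions, so one may ask whether independence is needed at all. The obstacle is that the usual debiasing weights are computed from the whole design. Under feedback they are correlated with the errors, and the leading term is no longer centered. In low dimension this is handled by a stability condition on the Gram matrix [16], or by weights computed from the past only [8, 14]. The closest high-dimensional work is that of Deshpande, Javanmard & Mehrabi [7]. They construct such weights for stable gaussian autoregressions and for sub-gaussian data collected in batches, under a bound on the $\ell^1$ norms of the rows of the precision matrix. Adamek et al. [1] and Babii et al. [2] allow heavier tails, under weak dependence and sparsity-type conditions on the precision matrix. Gao et al. [9] treat predictive regressions with nearly integrated regressors. To our knowledge, no existing result reaches the threshold $\sqrt n/\log p$ under general feedback with an unrestricted precision matrix, even for gaussian data.

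We obtain such a result. The key point is to regress the target column on the others online, with multiplicative updates. The resulting scores are predictable, and they are nearly orthogonal to every other standardized column *for every realization of the design* within a polynomial range. The law of the design is only needed to show that the scores remain correlated with the target column. Our contributions are as follows.

- We prove asymptotic normality at sparsity $s\log(np)=o(\sqrt n)$, with no stationarity, mixing or precision sparsity, and with no loss in the exponent for heavy tails (Theorem 1). The main requirements are a conditional small-ball property, control of the size of the active columns, and a convergent average error variance.
- For heavy-tailed linear processes with homoskedastic errors, the intervals are at most $1+\kappa$ times as long as the classical ones (Corollary 2). For contextual bandits with anti-concentrated contexts, they are valid under every policy, known or not (Corollary 3).
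- With sub-gaussian errors and exponential computing time, the same threshold holds for systems with unit roots and cointegration (Theorem 2).
- We determine the cost of slow excitation (Theorem 3). We also show that, under feedback, a well-conditioned Gram matrix cannot replace the small-ball property (Theorem 4).

Section 2 fixes notation and Section 3 defines the estimator. Section 4 discusses the assumptions, and Section 5 states the results. All proofs are in Appendix A. The paper is theoretical, and we have not optimized the constants.

## 2 Definitions and notation

### 2.1 Basic notation

We write $[p]=\{1,\dots,p\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $\operatorname{sgn}(0)=1$. The matrix $X\in\mathbb R^{n\times p}$ has rows $X_1,\dots,X_n$, and $A_n=I-n^{-1}\mathbf 1\mathbf 1^T$ is the centering matrix. We set $X_{t0}=1$. For $v\in\mathbb R^{p+1}$, indexed from $0$, we put $\langle v,X_t\rangle=\sum_{k=0}^pv_kX_{tk}$.

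All objects may depend on $n$, except those called absolute constants. "With high probability" means with probability tending to one.

### 2.2 Standardization and blocks

Fix a range parameter $H\ge np\vee64$ and put $L=\log H$. Typically $H$ is a fixed power of $np$. The column scales and the standardized $\ell^1$ norm are

$$\hat\nu_k=H^{-1}\vee\Big(\frac1n\sum_{t=1}^nX_{tk}^2\Big)^{1/2},\qquad \|h\|_{\hat\nu}=\sum_{k=1}^p\hat\nu_k|h_k| .$$

Thus $\hat\nu_0=1$, and $\|Xh\|_2\le\sqrt n\,\|h\|_{\hat\nu}$ for $h\in\mathbb R^p$.

Time is divided into $B=n/m$ consecutive blocks $I_1,\dots,I_B$ of length $m$. If $m$ does not divide $n$, the last incomplete block is discarded. The reader may take $m=1$ at first. We write

$$\delta=\sqrt{mL/n}.$$

## 3 The debiased estimator

Let $(\mathcal F_t)_{t\ge0}$ be a filtration. The model is

$$Y_t=\gamma^0+X_t^T\beta^0+\epsilon_t,\qquad t\in[n],\tag{1}$$

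where $X_t$ is $\mathcal F_{t-1}$-measurable and $\epsilon_t$ is $\mathcal F_t$-measurable. Let $S$ be the support of $\beta^0$ and $s=|S|$.

Fix $j\in[p]$. We construct scores $z_t=z^{(j)}_t$ that depend only on $X_1,\dots,X_t$ and satisfy $|z_t|\le\zeta$, where $\zeta\ge1$ is an absolute constant. Let $\mathcal A$ be the set of pairs $a=(k,\eta)$ with $k\in\{0,\dots,p\}\setminus\{j\}$ and $\eta=\pm2^i$, where $i\in\mathbb Z$ and $H^{-2}\le2^i\le2H$. Put $y_{ta}=\eta X_{tk}$ and

$$\bar y_{ta}=y_{ta}\mathbf 1_{\{|y_{ta}|\le1/4\}},\qquad q_{ta}=y_{ta}^2\wedge\tfrac1{16}.\tag{2}$$

Start from the weights $w_{1a}=H^{-3}$. During block $b$, compute the residuals

$$R_t=X_{tj}-\frac1\zeta\sum_{a\in\mathcal A}w_{ba}\bar y_{ta},\qquad t\in I_b,$$

and turn them into scores by one of two rules.

*Method S (signs):* take $\zeta=1$ and $z_t=\operatorname{sgn}(R_t)$.

*Method C (clipped residuals):* take $\zeta\ge2$ and $u_1=H^{-1}$, and set

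$$z_t=\operatorname{sgn}(R_t)\Big(\zeta\wedge\frac{|R_t|+H^{-1}}{u_b}\Big),\qquad u_{b+1}=u_b\Big(1+\frac{\delta}{\zeta^2m}\sum_{t\in I_b}(z_t^2-1)\Big).$$

For both methods, the weights are updated at the end of the block:

$$w_{b+1,a}=\frac{w_{ba}}m\sum_{t\in I_b}f_{ta},\qquad f_{ta}=1+\frac{z_t\bar y_{ta}}\zeta-q_{ta}.\tag{3}$$

Each coordinate $j$ costs $O(npL)$ arithmetic operations.

The update (3) belongs to the family of exponentiated-gradient, Prod and betting algorithms [15, 4, 20]. Choosing an action so that a set of bettors cannot become rich is the idea of defensive forecasting [26]. Sign instruments appear in the Cauchy estimator of So & Shin [23], and the scale $u_b$ plays the role of the variance-stabilizing weights of [11].

Any sufficiently accurate pilot estimator can be debiased with these scores. To avoid a loss from heavy tails, we use the scores themselves as instruments in a self-tuned Dantzig selector, in the style of Gautier & Tsybakov [10]. With $\lambda=5\zeta\sqrt{L/n}$, let $(\hat\beta,\hat\varsigma)$ solve the second-order cone program

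$$\min_{\beta,\varsigma}\ \|\beta\|_{\hat\nu}+\frac\varsigma2\quad\text{s.t.}\quad\max_{k\in[p]}\frac{|\langle z^{(k)},A_n(Y-X\beta)\rangle|}n\le\lambda\varsigma,\qquad\frac{\|A_n(Y-X\beta)\|_2}{\sqrt n}\le\varsigma.\tag{4}$$

Finally, define

$$d_j=\frac1n\sum_{t=1}^nz^{(j)}_tX_{tj},\qquad\hat\beta^u_j=\hat\beta_j+\frac{\langle z^{(j)},A_n(Y-X\hat\beta)\rangle}{nd_j},\qquad\hat\sigma=\frac{\|A_n(Y-X\hat\beta)\|_2}{\sqrt n},$$

with $\hat\beta^u_j=\hat\beta_j$ if $d_j=0$. Write $h=\hat\beta-\beta^0$, and let $\bar z$ and $\bar\epsilon$ be the sample means of $z^{(j)}$ and $\epsilon$. When $d_j\neq0$,

$$\sqrt n\,d_j(\hat\beta^u_j-\beta^0_j)=\underbrace{\frac1{\sqrt n}\sum_{t=1}^nz_t^{(j)}\epsilon_t}_{Z_j}+\underbrace{\sqrt n\Big(d_jh_j-\frac{\langle z^{(j)},A_nXh\rangle}n-\bar z\,\bar\epsilon\Big)}_{\Delta_j}.\tag{5}$$

The term $Z_j$ is a sum of martingale differences. We will show that $\Delta_j$ vanishes and that $d_j$ is not small.

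## 4 Assumptions

The absolute constants of each assumption are listed in parentheses. Write $\sigma_t^2=\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]$ and $\bar\sigma_n^2=n^{-1}\sum_t\sigma_t^2$.

**Assumption 1** ($\sigma_0$). (i) $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$. (ii) The variables $\epsilon_t^2$ are uniformly integrable over $t$ and $n$. (iii) $\bar\sigma_n\ge\sigma_0>0$ with high probability.

Any bounded moment of order above two gives (ii). The conditional variances may be unbounded, as in GARCH models. Part (i) says that the linear model is correct. We do not cover the approximation error allowed by the second method of [25], or the serially correlated errors allowed in [1].

The next assumption concerns the design. Let $(\mathcal G_b)_{b\ge0}$ be any filtration such that the rows of block $b$ are $\mathcal G_b$-measurable. It need not be related to $(\mathcal F_t)$. Given $M\ge1$, we say that coordinate $k$ is *$\tau$-excited in block $b$* if

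$$\frac1m\sum_{t\in I_b}\mathbb E\big[\langle v,X_t\rangle^2\wedge M^2\tau^2\,\big|\,\mathcal G_{b-1}\big]\ge\tau^2\qquad\text{for all }v\in\mathbb R^{p+1}\text{ with }v_k=1.\tag{6}$$

We use regular conditional distributions. By continuity in $v$, (6) is an event in $\mathcal G_{b-1}$.

**Assumption 2** ($M,\pi$). There are deterministic numbers $\tau_k\ge H^{-1/2}$, $k\in S\cup\{j\}$, such that with high probability: (i) $\max_{t,k}|X_{tk}|\le H$; (ii) each $k\in S\cup\{j\}$ is $\tau_k$-excited in at least $\pi B$ blocks, where $\pi\in(0,1]$.

Condition (6) says that, given the past, $X_{tk}$ is not an almost exact affine function of the other covariates. It is a one-coordinate version of the block martingale small-ball condition of Simchowitz et al. [22]. It holds, for example, if $|\langle v,X_t\rangle|\ge M\tau$ with conditional probability at least $M^{-2}$ for all such $v$ and $t$. It involves no moments of the design, and the conditional laws may change arbitrarily between blocks.

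For i.i.d. rows with covariance $\Sigma$, the untruncated version of (6) reads $(\Sigma^{-1})_{kk}\le\tau^{-2}$. A bound of this kind is imposed on the target coordinate in [25]. We impose it on the active coordinates as well, in place of a restricted eigenvalue condition. No $\ell^0$ or $\ell^1$ condition on the precision matrix is needed.

**Assumption 3.** The effective sparsity $\Lambda=1+\sum_{k\in S}\hat\nu_k/\tau_k$ satisfies $\Lambda L\sqrt{m/n}\to0$ in probability.

Suppose that the active columns have bounded second moments, that the $\tau_k$ are bounded below, and that $H$ is a power of $np$. Then $\Lambda=O_p(s\vee1)$, and Assumption 3 follows from

$$(s\vee1)\log(np)=o\big(\sqrt{n/m}\big).\tag{7}$$

For bounded $m$ and $p\ge n$, this is the usual condition for independent gaussian data. The sizes of the inactive columns enter only through $H$. They may have infinite variance or unit roots.

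## 5 Main results

Put $c_\star=1/(5M)$ for Method S. For Method C we require $\zeta>2M$ and put $c_\star=1-2M/\zeta$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) For either method, $\Delta_j=O_p(\Lambda L\sqrt{m/n})=o_p(1)$ and $Z_j=O_p(1)$. Moreover, with high probability,*
$$d_j\ge(c_\star\pi-o(1))\,\tau_j .$$
*In particular, $\hat\beta^u_j-\beta_j^0=O_p\big(1/(\tau_j\sqrt n)\big)$.*

*(b) Let $\sigma>0$ be an absolute constant. For Method S, suppose that $\bar\sigma_n\to\sigma$ in probability. For Method C, suppose that $\sigma_t=\sigma$ for all $t$. Then*
$$\frac{\sqrt n\,d_j(\hat\beta^u_j-\beta^0_j)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1).$$

The normalization $d_j$ is observable and need not converge. Method S uses no knowledge of $s$, $\sigma$, $M$ or the $\tau_k$.

**Remark 1.** The proof uses the pilot only through $\sqrt{mL}\,\|\hat\beta-\beta^0\|_{\hat\nu}=o_p(1)$. Suppose that another estimator, such as the standardized lasso, has this property and that $mL=o(n)$. Then $\Delta_j=o_p(1)$, the bound on $d_j$ and part (b) all hold for that pilot, without Assumption 3 and with excitation of coordinate $j$ only.

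**Corollary 1.** *Let Assumptions 1–3 hold and fix $\alpha\in(0,1)$.*

*(a) Under the condition of Theorem 1(b), the interval*
$$\hat I_j=\hat\beta^u_j\pm\Phi^{-1}(1-\alpha/2)\frac{\hat\sigma}{\sqrt n\,d_j}$$
*contains $\beta_j^0$ with probability tending to $1-\alpha$.*

*(b) Without that condition, use Method S, fix $x_0>0$, and put $g_\alpha(x)=(x+x_0)\log\frac{x+x_0}{\alpha^2x_0}$. Then $\hat\beta_j^u\pm\sqrt{g_\alpha(\hat\sigma^2)}/(\sqrt n\,d_j)$ has asymptotic coverage at least $1-\alpha$.*

The first application covers independent rows and uniformly stable vector autoregressions. It shows that predictable scores cost essentially nothing in length.

**Corollary 2.** *Let $X_t=\sum_{i\ge0}\Psi_i\xi_{t-i}$, with centered i.i.d. vectors $\xi_t$, and let $\Sigma=\operatorname{Cov}(X_t)$. Suppose that, for absolute constants $r>2$ and $C$:*

- *$\|v^T\xi_1\|_{L^r}\le C\|v^T\xi_1\|_{L^2}<\infty$ for all $v$;*
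- *$\max_k\Sigma_{kk}\le C$ and $\lambda_{\min}(\Sigma)\ge1/C$;*
- *$\|\operatorname{Cov}(\sum_{i\ge i_0}\Psi_i\xi_{-i})\|_{\rm op}\to0$ as $i_0\to\infty$, uniformly in $n$.*

*Let Assumption 1 hold with $\sigma_t=\sigma$ an absolute constant, let $(s\vee1)\log(np)=o(\sqrt n)$, and take $H=np\vee64$. For every $\kappa>0$ there are absolute constants $m$ and $\zeta$ for which the interval $\hat I_j$ of Method C has asymptotic coverage $1-\alpha$ and, with high probability, half-length at most*
$$(1+\kappa)\,\Phi^{-1}(1-\alpha/2)\,\sigma\sqrt{(\Sigma^{-1})_{jj}/n}.$$

Apart from the factor $1+\kappa$, this is the length obtained in [24] for independent sub-gaussian rows with a sparse precision matrix.

**Corollary 3.** *At each time $t$, let a tuple of contexts $C_{t1},\dots,C_{tK}\in\mathbb R^p$ arrive independently of the past, and let $X_t$ be one of them, chosen by an arbitrary nonanticipating policy. Suppose that $K$ is an absolute constant, that the entries of the contexts have uniformly bounded second moments, and that for an absolute constant $c_0>0$,*
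$$\mathbb P\big[|x+v^TC_{ti}|<c_0\|v\|_\infty\big]\le\frac1{2K}\qquad\text{for all }x\in\mathbb R,\ v\in\mathbb R^p,\ t,\ i .$$
*If $(s\vee1)\log(np)=o(\sqrt n)$, then Assumptions 2 and 3 hold with $m=\pi=1$, $H=np\vee64$, $M=\sqrt2$ and $\tau_k=c_0/\sqrt2$.*

The policy may be deterministic and unknown to the analyst. No propensity scores are used.

Assumption 3 excludes active columns that are very large compared with their excitation, such as random walks. For light-tailed errors, this restriction can be removed if computation is disregarded.

**Theorem 2.** *Suppose that:*

- *$\mathbb E[e^{x\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\sigma_\star^2x^2/2}$ for all $x\in\mathbb R$, and $\bar\sigma_n\to\sigma$ in probability, for absolute constants $\sigma_\star,\sigma>0$;*
- *$|\gamma^0|\vee\|\beta^0\|_\infty\le H$, and $\max_{t,k}|X_{tk}|\le H$ with high probability;*
- *coordinate $j$ is almost surely $\tau$-excited in every block, where $0<\tau\le H$ and $M$ is an absolute constant;*
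- *$\|\beta^0\|_0\le s$, where $1\le s\le p$ and $sL=o(\sqrt{n/m})$.*

*There is an estimator $\check\beta_j$, which uses $(s,\tau,M,m,H)$ and is computed in $e^{O(sL)}$ operations, such that*
$$\frac{\tau\sqrt n}{10M}\,(\check\beta_j-\beta_j^0)\xrightarrow d\mathcal N(0,\sigma^2).$$

**Corollary 4.** *Let $X_{t+1}=\Psi X_t+\xi_{t+1}$ and $X_0=0$. Suppose that the $\xi_t$ are i.i.d. with $\mathbb Ee^{v^T\xi_1}\le e^{C\|v\|_2^2}$ for all $v$ and $\lambda_{\min}(\operatorname{Cov}\xi_1)\ge1/C$, and that $\max_{t\le n}\|\Psi^t\|_{\rm op}\le n^C$. Here $C$ is a known absolute constant. If a row of $\Psi$ has at most $s\ge1$ nonzero entries and $s\log(np)=o(\sqrt n)$, then each entry of that row has a $\sqrt n$-consistent, asymptotically normal estimator.*

Any number of unit roots and cointegrating relations is allowed, and none has to be known. We do not know whether Corollary 4 can be achieved in polynomial time.

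We end with two lower bounds. The first adapts the construction of [3].

**Theorem 3.** *Fix $a\in(0,1/2)$. Let $p\to\infty$, $2\le s\le p^a$ and $ms\log p\le n$. For every sequence of estimators $\tilde\beta_1$, there are models (1) with $\|\beta^0\|_0=s$, standard gaussian errors, gaussian covariates of mean zero and unit variance, and every coordinate $\frac14$-excited in every block with $M=2$, such that*
$$\mathbb P\Big[|\tilde\beta_1-\beta_1^0|\ge\frac{1-2a}{16}\cdot\frac{\sqrt m\,s\log p}n\Big]\ge\frac12-o(1).$$

In this range, $\sqrt n$-consistency is therefore impossible once $s\log p\gg\sqrt{n/m}$. For $p\ge n$ this matches (7).

When the design is independent of the errors, a well-conditioned Gram matrix already makes least squares $\sqrt n$-consistent in each coordinate. The second bound shows that this fails under feedback, for every estimator. Related dimension-dependent obstructions appear in [14, 17].

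**Theorem 4.** *Let $n$ be even, $p=s\to\infty$ and $s\le n/2$. For every sequence of estimators $\tilde\beta_1$, there are models (1) with standard gaussian errors in which, with high probability, all eigenvalues of $X^TX/n$ lie in $[1/6,3/2]$, and yet*
$$\mathbb P\big[|\tilde\beta_1-\beta_1^0|\ge\sqrt{(s-1)/n}\,\big]\ge\tfrac12-o(1).$$

## A Appendix

### A.1 Deterministic properties of the scores

Fix the coordinate $j$. For $t\in I_b$, put $Q_t=\sum_aw_{ba}q_{ta}$. Define

$$\psi_b(x)=|x|\quad\text{(Method S)},\qquad\psi_b(x)=\max_{0\le z\le\zeta}\Big\{z|x|-\frac{u_b}2(z^2-1)\Big\}\quad\text{(Method C)}.$$

In sums over $t$, the index $b$ denotes the block containing $t$. We use repeatedly that $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

**Lemma 1.** *Suppose that $\delta\le1$, $\zeta\le H$ and $\max_{t,k}|X_{tk}|\le H$. Put $\mu=19\zeta\delta$. Then:*

*(i) $\big|n^{-1}\sum_tz_tX_{tk}\big|\le\mu\hat\nu_k$ for all $k\in\{0,\dots,p\}\setminus\{j\}$;*

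*(ii) $\big|n^{-1}\sum_tz_t^2-1\big|\le6\zeta^2\delta$;*

*(iii) $d_j\ge n^{-1}\sum_t\big(\psi_b(R_t)+Q_t\big)-2\zeta/H$.*

*Proof.* Since $f_{ta}\ge11/16$, the weights are positive. Let $W_b=\sum_aw_{ba}$. We have $|\mathcal A|\le2p(3\log_2H+2)\le H^2$, so $W_1\le1/H$. By the definition of $R_t$,
$$\sum_aw_{ba}(f_{ta}-1)=z_t(X_{tj}-R_t)-Q_t .$$
Summing over $t$ gives
$$nd_j=m(W_{B+1}-W_1)+\sum_t(z_tR_t+Q_t).\tag{8}$$
Here $z_tR_t\ge0$, $Q_t\ge0$ and $nd_j\le n\zeta H\le H^3$. Hence $W_{B+1}\le H^4$ and $\sum_tz_tR_t\le H^3+1$.

(i) We first check that
$$\log f_{ta}\ge z_ty_{ta}/\zeta-6y_{ta}^2 .\tag{9}$$
If $|y_{ta}|\le1/4$, then $f_{ta}-1=z_ty_{ta}/\zeta-y_{ta}^2$ has absolute value at most $\frac54|y_{ta}|$, and (9) follows. Otherwise $\log f_{ta}=\log\frac{15}{16}\ge-2y_{ta}^2$, while $z_ty_{ta}/\zeta\le4y_{ta}^2$.

By (3) and the concavity of the logarithm,
$$\sum_t\log f_{ta}\le m\log(w_{B+1,a}/w_{1a})\le7mL=7n\delta^2 .$$
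Combining this with (9) for $a=(k,\pm\eta)$, $\eta>0$, we get
$$\Big|\frac1n\sum_tz_tX_{tk}\Big|\le\zeta\Big(6\eta\hat\nu_k^2+\frac{7\delta^2}\eta\Big).$$
Since $\delta/\hat\nu_k\in[H^{-2},H]$, the grid contains some $\eta\in[\delta/\hat\nu_k,2\delta/\hat\nu_k]$. This choice gives (i).

For Method S, (ii) is trivial and (iii) follows from (8). Consider Method C, and put $\gamma=\delta/\zeta^2\le1/4$ and $D_b=m^{-1}\sum_{t\in I_b}(z_t^2-1)\in[-1,\zeta^2]$.

(ii) If $u_b\le1/H$, then $|z_t|\ge1$ throughout the block, so $u_{b+1}\ge u_b$. By induction, $u_b\ge(1-\gamma)/H$ for all $b$. Also,
$$\gamma\sum_tu_b(z_t^2-1)=m(u_{B+1}-u_1).\tag{10}$$
Since $u_bz_t^2\le z_tR_t+\zeta/H$, equation (10) gives $u_{B+1}\le H^4$. Therefore $\sum_b\log(1+\gamma D_b)=\log(u_{B+1}/u_1)$ lies in $[-1,5L]$, and
$$-1\le\gamma\sum_bD_b\le5L+\gamma^2\zeta^4B .$$
Divide by $\gamma B$ and use $L/B=\delta^2$.

(iii) The number $|z_t|$ maximizes $z(|R_t|+H^{-1})-\frac{u_b}2(z^2-1)$ over $[0,\zeta]$. Hence
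$$z_tR_t\ge\psi_b(R_t)+\frac{u_b}2(z_t^2-1)-\frac\zeta H .$$
By (10) and the lower bound on $u_{B+1}$, we have $\sum_tu_b(z_t^2-1)\ge-m/H$. Insert these two bounds in (8) and use $3m/2\le n\zeta$. ∎

The mean of the entries of $Xh$ is at most $\|h\|_{\hat\nu}$ in absolute value. So part (i), including the case of the constant column, gives for all $k\in[p]$ and $h\in\mathbb R^p$
$$\Big|\frac{\langle z^{(k)},A_nXh\rangle}n-d_kh_k\Big|\le2\mu\|h\|_{\hat\nu}.\tag{11}$$

### A.2 A transfer principle without moments

Because of the truncation in (2), $R_t$ is not an affine function of $X_t$, and (6) does not apply to it. We compare it with a random affine function. This is a Poisson version of Maurey's sampling argument, which underlies the restricted eigenvalue bounds of [18, 19].

**Lemma 2.** *Let $x\in\mathbb R$ and $K>0$, and take finitely many pairs $w_a\ge0$, $y_a\in\mathbb R$. Define $\bar y_a$ and $q_a$ as in (2). Let $N_a$ be independent Poisson variables with means $w_a/(4K\zeta)$. Put*
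$$R=x-\frac1\zeta\sum_aw_a\bar y_a,\qquad\tilde R=x-4K\sum_aN_ay_a,\qquad\bar Q=K\zeta\wedge\sum_aw_aq_a .$$
*Then $\mathbb E\big(|\tilde R|\wedge K-|R|\wedge K\big)^2\le4K\bar Q/\zeta$.*

*Proof.* Call $a$ large if $|y_a|>1/4$, and small otherwise. If $N_a=0$ for every large $a$, then $R-\tilde R$ equals $\sum_a(4KN_a-w_a/\zeta)\bar y_a$. This sum has mean zero and variance $(4K/\zeta)\sum_{\rm small}w_aq_a$.

The complementary event has probability at most
$$\sum_{\rm large}\frac{w_a}{4K\zeta}=\frac4{K\zeta}\sum_{\rm large}w_aq_a,$$
and the squared difference never exceeds $K^2$. The expectation is thus at most $(4K/\zeta)\sum_aw_aq_a$, and also at most $K^2$. ∎

The law of $(N_a)$ does not depend on $x$ or the $y_a$. So if $x$ and the $y_a$ are random and independent of $(N_a)$, Minkowski's inequality gives
$$\big\||\tilde R|\wedge K\big\|_{L^2}\le\big\||R|\wedge K\big\|_{L^2}+2\sqrt{K\,\mathbb E\bar Q/\zeta}.\tag{12}$$
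For $\zeta=1$, the bounds $(|R|\wedge K)^2\le K(|R|\wedge K)$ and $(\sqrt a+2\sqrt b)^2\le5(a+b)$ yield
$$\mathbb E\big(|\tilde R|\wedge K\big)^2\le5K\,\mathbb E\big[|R|\wedge K+\bar Q\big].\tag{13}$$

**Lemma 3.** *Let Assumption 2 hold and $\delta\to0$. With high probability, for all $k\in S\cup\{j\}$,*
$$d_k\ge(c_\star\pi-3\zeta M\delta)\tau_k-2\zeta/H .$$

*Proof.* Fix $k$, consider its scores, and write $\tau=\tau_k$ and $K=M\tau$. Define
$$U_b=\frac1m\sum_{t\in I_b}\big[(\psi_b(R_t)+Q_t)\wedge3\zeta K\big]\in[0,3\zeta K].$$
We claim that $\mathbb E[U_b\mid\mathcal G_{b-1}]\ge c_\star\tau$ whenever $k$ is $\tau$-excited in block $b$.

Condition on $\mathcal G_{b-1}$, which fixes the $w_{ba}$ and $u_b$. Let $T$ be an independent uniform index in $I_b$. Apply Lemma 2 with $w_a=w_{ba}$, $x=X_{Tk}$ and $y_a=y_{Ta}$, so that $R=R_T$. Then $\tilde R=\langle\tilde v,X_T\rangle$, where $\tilde v$ depends only on $(N_a)$ and $\tilde v_k=1$. By (6), the left side of (12) is at least $\tau$.

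For Method S, (13) gives $\mathbb E[|R|\wedge K+\bar Q]\ge\tau/(5M)$. The variable in this expectation is at most $(|R_T|+Q_T)\wedge2K$, which proves the claim.

For Method C, we always have $\psi_b\ge u_b/2$, so we may assume $u_b\le2\tau$. Let $G=|R|\wedge K$. Then
$$\psi_b(G)+\bar Q\le(\psi_b(R_T)+Q_T)\wedge3\zeta K .$$
If $\|G\|_{L^2}\ge K/\zeta$, the choice $z=G/\|G\|_{L^2}$ is admissible in the definition of $\psi_b$, and it gives $\mathbb E\psi_b(G)\ge\|G\|_{L^2}$. As $\psi_b\ge0$, we have $\mathbb E\psi_b(G)\ge\|G\|_{L^2}-K/\zeta$ in all cases. By (12) and the AM–GM inequality, $\tau\le\|G\|_{L^2}+\mathbb E\bar Q+K/\zeta$. Hence
$$\mathbb E[\psi_b(G)+\bar Q]\ge\tau-2K/\zeta=c_\star\tau,$$
and the claim follows.

By the Azuma–Hoeffding inequality, outside an event of probability $e^{-2B\delta^2}=H^{-2}$,
$$\frac1B\sum_bU_b\ge\frac1B\sum_b\mathbb E[U_b\mid\mathcal G_{b-1}]-3\zeta K\delta .$$
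Take a union bound over $k$, and apply Assumption 2 and Lemma 1(iii). ∎

### A.3 The pilot estimator

We use a known self-normalized bound, which combines an inequality of Delyon [6] with the method of mixtures [5]. We include the short proof.

**Lemma 4.** *Let Assumption 1 hold, and let each $z_t$ be bounded and $\mathcal F_{t-1}$-measurable. Put $V=\frac13\sum_tz_t^2(\epsilon_t^2+2\sigma_t^2)$. For $c>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\Big(\sum_tz_t\epsilon_t\Big)^2\le(V+c)\log\frac{V+c}{\alpha^2c}.$$

*Proof.* The derivative of $\log(1+x+x^2/3)-x+x^2/6$ is $x^3/(9+9x+3x^2)$, which has the sign of $x$. So $e^{x-x^2/6}\le1+x+x^2/3$ on $\mathbb R$. Apply this with $x=\theta z_t\epsilon_t$ and condition successively. With $\Xi=\sum_tz_t\epsilon_t$, we get $\mathbb Ee^{\theta\Xi-\theta^2V/2}\le1$ for every $\theta\in\mathbb R$. Integrating over $\theta\sim\mathcal N(0,1/c)$ gives
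$$\mathbb E\Big[\sqrt{\tfrac c{V+c}}\,\exp\Big(\tfrac{\Xi^2}{2(V+c)}\Big)\Big]\le1 .$$
Markov's inequality concludes the proof. ∎

Let $\tilde\sigma=\|A_n\epsilon\|_2/\sqrt n$. Assumption 1 gives $\bar\epsilon=O_p(n^{-1/2})$ and $\bar\sigma_n=O_p(1)$. It also gives $n^{-1}\sum_t(\epsilon_t^2-\sigma_t^2)\to0$ in $L^1$. Indeed, after truncation at a fixed level the martingale has variance $O(1/n)$, and uniform integrability controls the rest. Thus
$$\tilde\sigma^2=\frac1n\sum_t\epsilon_t^2+o_p(1)=\bar\sigma_n^2+o_p(1).\tag{14}$$

**Lemma 5.** *Under Assumptions 1–3, $\|\hat\beta-\beta^0\|_{\hat\nu}=O_p(\Lambda\sqrt{L/n})$.*

*Proof.* We first show that $(\beta^0,\tilde\sigma)$ is feasible in (4) with high probability. Apply Lemma 4 to each $z^{(k)}$, with $c=1$ and $\alpha=H^{-2}$. By (14) and Assumption 1(iii), with high probability $V+1\le2\zeta^2n\tilde\sigma^2\le H^2$ for all $k$, and $|\bar\epsilon|\le\tilde\sigma\sqrt{L/n}$. A union bound then gives
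$$\max_k\frac{|\langle z^{(k)},A_n\epsilon\rangle|}n\le(\sqrt{12}+1)\,\zeta\tilde\sigma\sqrt{L/n}\le\lambda\tilde\sigma .$$

Work on this event and on those of Lemmas 1 and 3. These lemmas apply because Assumption 3 implies $\delta\to0$. Write $\|\cdot\|=\|\cdot\|_{\hat\nu}$. Optimality in (4) gives
$$\|h_{S^c}\|+\hat\varsigma/2\le\|h_S\|+\tilde\sigma/2,$$
and the second constraint gives $\hat\varsigma\ge\tilde\sigma-\|h\|$. It follows that
$$\|h\|\le4\|h_S\|,\qquad\hat\varsigma\le\tilde\sigma+2\|h_S\| .$$
By (11) and the feasibility of both points, $d_k|h_k|\le\lambda(\hat\varsigma+\tilde\sigma)+2\mu\|h\|$ for $k\in S$. Put $\hat\Lambda=\sum_{k\in S}\hat\nu_k/d_k$. Then
$$\|h_S\|\le\hat\Lambda\big(2\lambda\tilde\sigma+(2\lambda+8\mu)\|h_S\|\big).$$
Lemma 3 and $\tau_k\ge H^{-1/2}$ give $\hat\Lambda\le2\Lambda/(c_\star\pi)$ for large $n$. By Assumption 3, $\hat\Lambda(2\lambda+8\mu)\le1/2$ with high probability. Hence $\|h\|\le16\hat\Lambda\lambda\tilde\sigma$. ∎

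### A.4 Asymptotic distribution of the debiased estimator

*Proof of Theorem 1.* The bound on $d_j$ follows from Lemma 3 and $\tau_j\ge H^{-1/2}$. By (11), Lemma 1(i) and Lemma 5, with high probability,
$$|\Delta_j|\le\sqrt n\,\mu\,\big(2\|h\|_{\hat\nu}+|\bar\epsilon|\big)=O_p\big(\Lambda L\sqrt{m/n}\big).$$
Also $\mathbb EZ_j^2\le\zeta^2\max_t\mathbb E\epsilon_t^2=O(1)$. This proves (a).

For (b), we use the martingale central limit theorem [12]. If the conditional variances of a martingale difference array sum to $\sigma^2+o_p(1)$ and the Lindeberg condition holds, then its row sums converge in law to $\mathcal N(0,\sigma^2)$.

Since $z_t$ depends only on $X_1,\dots,X_t$, the variables $z_t\epsilon_t/\sqrt n$ form such an array. Their conditional variances sum to $n^{-1}\sum_tz_t^2\sigma_t^2$. This equals $\bar\sigma_n^2$ for Method S, and $\sigma^2+o_p(1)$ for Method C by Lemma 1(ii). For $x>0$, the Lindeberg sum is at most
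$$\zeta^2\max_t\mathbb E\big[\epsilon_t^2\mathbf 1_{\{|\epsilon_t|>x\sqrt n/\zeta\}}\big]\to0 .$$
Thus $Z_j\xrightarrow d\mathcal N(0,\sigma^2)$. Finally, $|\hat\sigma-\tilde\sigma|\le\|h\|_{\hat\nu}=o_p(1)$, so $\hat\sigma\to\sigma$ by (14). Slutsky's theorem and (5) complete the proof. ∎

*Proof of Corollary 1.* Part (a) is immediate. For (b), fix $\alpha'\in(\alpha,1)$. Lemma 4 with $c=nx_0$ gives $Z_j^2\le g_{\alpha'}(V/n)$ with probability at least $1-\alpha'$. For Method S, $V/n=\hat\sigma^2+o_p(1)=O_p(1)$ by (14) and Lemma 5. On compact subsets of $[0,\infty)$, the function $\sqrt{g_\alpha}$ is uniformly continuous and exceeds $\sqrt{g_{\alpha'}}$ by a positive constant. This gap absorbs $\Delta_j$ and the error in $\hat\sigma^2$. Let $\alpha'\downarrow\alpha$. ∎

*Proof of Corollary 2.* Markov's inequality gives Assumption 2(i). To verify (6), let $\mathcal G_b=\sigma(\xi_t:t\le bm)$, fix $\kappa_0\in(0,1/2)$, and take $v$ with $v_k=1$. Let $v'=(v_1,\dots,v_p)$.

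Suppose that $t$ is the $l$-th index of block $b$. Given $\mathcal G_{b-1}$, the variable $G=\langle v,X_t\rangle$ is a constant plus the centered independent sum $\sum_{i<l}v'^T\Psi_i\xi_{t-i}$. By the Marcinkiewicz–Zygmund inequality, its conditional norms satisfy $\|G\|_{L^r}\le C'\|G\|_{L^2}$, with $C'$ depending only on $C$ and $r$. So there is an absolute constant $K\ge1$ such that
$$\mathbb E\big[(G/x)^2\wedge K^2\,\big|\,\mathcal G_{b-1}\big]\ge1-\kappa_0\qquad\text{for all }0<x\le\|G\|_{L^2}.\tag{15}$$
Indeed, the moment bound gives (15) at $x=\|G\|_{L^2}$, and the left side is nonincreasing in $x$.

By the last two hypotheses, there is an absolute constant $i_0$ such that, for $l\ge i_0$,
$$\|G\|_{L^2}^2\ge(1-\kappa_0)\,v'^T\Sigma v'\ge x_k^2,\qquad x_k^2:=\frac{1-\kappa_0}{(\Sigma^{-1})_{kk}} .$$
Take $m\ge i_0/\kappa_0$ and average (15) at $x=x_k$ over the block. This gives (6) in every block, with $\tau_k=(1-\kappa_0)x_k$ and $M=K/(1-\kappa_0)$. The $\tau_k$ are bounded below, so $\Lambda=O_p(s\vee1)$ and Assumption 3 holds.

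With $\zeta=2M/\kappa_0$, Theorem 1 gives $d_j\ge(1-\kappa_0)^3(\Sigma^{-1})_{jj}^{-1/2}$ with high probability. Choose $\kappa_0$ so that $(1-\kappa_0)^{-3}<1+\kappa$. ∎

*Proof of Corollary 3.* Let $\mathcal G_t=\sigma(X_1,\dots,X_t)$ and $v_k=1$. By a union bound over the $K$ contexts, $|\langle v,X_t\rangle|\ge c_0$ with conditional probability at least $1/2$, whichever context is chosen. This gives (6). Moreover, $X_{tk}^2$ is at most the sum of the squared $k$-th entries of the contexts, so $\mathbb EX_{tk}^2=O(1)$. Markov's inequality gives Assumption 2(i) and $\Lambda=O_p(s\vee1)$. ∎

### A.5 Persistent covariates

*Proof of Theorem 2.* Let $\mathcal T$ be the set of vectors in $\mathbb R^{p+1}$ with at most $s+1$ nonzero entries, all in $H^{-3}\mathbb Z\cap[-H,H]$. Then $\log|\mathcal T|=O(sL)$. Write $\|v\|_X^2=\sum_t\langle v,X_t\rangle^2$ and $d=\tau/(10M)$.

*Step 1: the scores.* In this proof we take
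$$\mathcal A=\big\{v=\sqrt m\,(\theta-\theta'):\ \theta,\theta'\in\mathcal T,\ \tau|v_j|\le1/4\big\},$$
with $w_{1v}=1/|\mathcal A|$ and $y_{tv}=\langle v,X_t\rangle$. Define $\bar y_{tv}$ and $q_{tv}$ by (2). For $t\in I_b$, put $R_t=-\sum_vw_{bv}\bar y_{tv}$, $Q_t=\sum_vw_{bv}q_{tv}$ and $z_t=\operatorname{sgn}(R_t)$. Update the weights as in (3), with the factors
$$f_{tv}=1+z_t\bar y_{tv}-q_{tv}-dv_j-\tau^2v_j^2\ge\tfrac12 .$$

We show that $W_b=\sum_vw_{bv}$ is a supermartingale. Put $\chi=\sum_vw_{bv}v_j$ and $\omega=\tau^2\sum_vw_{bv}v_j^2$. Then
$$W_{b+1}-W_b=-\frac1m\sum_{t\in I_b}(|R_t|+Q_t)-d\chi-\omega .\tag{16}$$
This is nonpositive if $\chi=0$. Otherwise, condition on $\mathcal G_{b-1}$ and let $T$ be uniform in $I_b$. Apply Lemma 2 with $x=0$, $\zeta=1$ and $K=M\tau|\chi|/2$. Here $\tilde R=\langle\tilde v,X_T\rangle$, where $\tilde v=-4K\sum_vN_vv$.

The coordinate $\tilde v_j$ has mean $-\chi$ and variance $4K\omega/\tau^2$. By Chebyshev's inequality, $|\tilde v_j|\ge|\chi|/2$ with probability at least $1-16K\omega/(\tau\chi)^2$. For each such $\tilde v$, applying (6) to $\tilde v/\tilde v_j$ shows that the mean of $\tilde R^2\wedge K^2$ is at least $\tau^2\chi^2/4$. So (13) gives
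$$\mathbb E\big[|R_T|+Q_T\,\big|\,\mathcal G_{b-1}\big]\ge\frac{\tau^2\chi^2/4-4K\omega}{5K}\ge d|\chi|-\omega .$$
Thus (16) has nonpositive conditional mean. By Markov's inequality, $W_{B+1}\le H$ with probability at least $1-1/H$.

We have $|y_{tv}-\bar y_{tv}|\le4y_{tv}^2$ and $(f_{tv}-1)^2\le4y_{tv}^2+\tau^2v_j^2$. Therefore
$$\log f_{tv}\ge z_ty_{tv}-dv_j-9y_{tv}^2-2\tau^2v_j^2 .$$
Arguing as in Lemma 1(i), and using $\mathcal A=-\mathcal A$, we obtain for all $v\in\mathcal A$
$$\Big|\sum_tz_t\langle v,X_t\rangle-ndv_j\Big|\le9\|v\|_X^2+2n\tau^2v_j^2+m\log(H|\mathcal A|).\tag{17}$$

*Step 2: the pilot.* Let $\hat\theta$ minimize $\sum_t(Y_t-\langle\theta,X_t\rangle)^2$ over $\mathcal T$. Let $\theta^*\in\mathcal T$ be obtained by rounding $(\gamma^0,\beta^0)$ towards zero. Then $Y_t=\langle\theta^*,X_t\rangle+\epsilon_t+\rho_t$, where $\sum_t|\rho_t|\le n(s+1)H^{-2}\le1$ with high probability.

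Two bounds hold with high probability, simultaneously for all $h\in\mathcal T-\theta^*$:
$$\sum_t\langle h,X_t\rangle\epsilon_t\le\tfrac14\|h\|_X^2+2\sigma_\star^2\log(H|\mathcal T|),\qquad n\tau^2h_j^2\le2\|h\|_X^2 .\tag{18}$$
The first follows from the exponential supermartingale with parameter $1/(2\sigma_\star^2)$ and a union bound. For the second, take $h_j\ne0$ and apply the Azuma–Hoeffding inequality to the block averages of $\langle h/h_j,X_t\rangle^2\wedge M^2\tau^2$. By (6), the bound fails with probability at most $e^{-B/(2M^4)}$. A union bound suffices because $\log|\mathcal T|=o(B)$.

Now let $h=\hat\theta-\theta^*$. The definition of $\hat\theta$ gives $\|h\|_X^2\le2\sum_t\langle h,X_t\rangle(\epsilon_t+\rho_t)$. Together with (18), this yields
$$\|h\|_X^2+n\tau^2h_j^2=O(sL).$$
Since $msL=o(n)$, we have $\sqrt m\,h\in\mathcal A$ for large $n$. So (17) gives
$$\Big|\sum_tz_t\langle h,X_t\rangle-ndh_j\Big|=O(\sqrt m\,sL).$$

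*Step 3: debiasing.* Define
$$\check\beta_j=\hat\theta_j+\frac1{nd}\sum_tz_t\big(Y_t-\langle\hat\theta,X_t\rangle\big).$$
As $nd\,|\theta_j^*-\beta_j^0|\le1$, with high probability
$$nd\,(\check\beta_j-\beta^0_j)=\sum_tz_t\epsilon_t+O(\sqrt m\,sL).$$
The remainder is $o(\sqrt n)$. The errors satisfy Assumption 1, so the central limit theorem applies as for Method S. ∎

*Proof of Corollary 4.* For row $i$, take $Y_t=X_{t+1,i}$, $\epsilon_t=\xi_{t+1,i}$, $\mathcal F_t=\sigma(\xi_1,\dots,\xi_{t+1})$, $\mathcal G_t=\sigma(\xi_1,\dots,\xi_t)$ and $m=1$. The hypotheses make the $L^4$ and $L^2$ norms of $v^T\xi_1$ comparable. The argument for (15) then gives (6), with $\tau$ and $M$ depending only on $C$.

The entries of $\Psi$ and the moments $\mathbb EX_{tk}^2$ are bounded by a power of $n$, so $H$ may be taken to be a fixed power of $np$. The error variance is constant in $t$ and lies in a fixed compact subset of $(0,\infty)$. Theorem 2 applies along every subsequence on which this variance converges. Hence the estimation error, divided by its asymptotic standard deviation, converges to $\mathcal N(0,1)$ along the whole sequence. ∎

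### A.6 Lower bounds

*Proof of Theorem 3.* Put $s'=s-1$ and $\rho^2=(1-2a)s'\log p/(8B)\le1/8$. Let $u\in\mathbb R^{p-1}$ have $s'$ entries equal to $s'^{-1/2}$, in uniformly random positions, and zeros elsewhere.

Given $u$ and a sign $\pm$, draw $B$ independent copies of $(G,W)$, where $W\sim\mathcal N(0,I_{p-1})$ and $G=\pm\rho\,u^TW+\sqrt{1-\rho^2}\,G'$, with $G'$ an independent standard gaussian. Use the $b$-th copy as the covariate vector throughout block $b$. Take independent standard gaussian errors, $\gamma^0=0$ and
$$\beta^0=m^{-1/2}(\mp\rho^2,\ \rho u).$$
The covariance of $(G,W)$ has eigenvalues at least $1/2$. So if $v_k=1$, then $|\langle v,X_t\rangle|\ge1/2$ with probability at least $1/4$, independently of the earlier blocks. This gives (6) with $\tau=1/4$ and $M=2$.

The deviations of the responses from their block means are independent of the covariates and the block means, and they have a fixed law. We may therefore keep only $(G,W,Y^*)$ from each block, where
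$$Y^*=m^{-1/2}\sum_{t\in I_b}Y_t=\rho\,(u^TW\mp\rho G)+\epsilon^*,\qquad\epsilon^*\sim\mathcal N(0,1).$$
We have $\operatorname{Cov}(G,Y^*)=0$ and $\operatorname{Var}Y^*=1+\rho^2(1-\rho^2)$. Hence $U=(G,Y^*/\sqrt{\operatorname{Var}Y^*})$ is a standard gaussian pair. Its cross-covariance with $W$ is $cu^T$, where $c$ does not depend on $u$ and $\|c\|_2^2\le2\rho^2$.

Let $P_0$ be the law under which $U$ and $W$ are independent standard gaussians. It is the same for both signs. For a fixed sign, let $\mathcal L_u$ be the likelihood ratio of one block with respect to $P_0$. Mehler's expansion gives
$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=\frac1{1-\|c\|_2^2\,u^Tu'}\le e^{4\rho^2u^Tu'} .$$
For independent $u$ and $u'$, the overlap $s'u^Tu'$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial [21]. So the $\chi^2$ divergence between the mixture over $u$ and $P_0^{\otimes B}$ satisfies
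$$1+\chi^2\le\Big(1+\frac{s'}{p-1}e^{4B\rho^2/s'}\Big)^{s'}\le\exp\Big(\frac{p^{2a}\,p^{(1-2a)/2}}{p-1}\Big)\to1 .$$
The mixtures for the two signs are thus at total variation distance $o(1)$. Their values of $\beta_1^0$ are $\mp\rho^2/\sqrt m$. For some sign and some $u$, the estimator therefore errs by at least $\rho^2/\sqrt m$ with probability at least $1/2-o(1)$. It remains to use $s'\ge s/2$. ∎

*Proof of Theorem 4.* Put $N=n/2$, $s'=s-1$ and $\gamma^0=0$. Fix $a_1,\dots,a_N\in\mathbb R^{s'}$ with $\sum_ta_ta_t^T=NI$, and let $X_t=(0,a_t)$ for $t\le N$. Given $\vartheta\in\mathbb R^{s'}$ and a sign $\pm$, put
$$\beta^0=\big(\mp\sqrt{s'/n},\ \vartheta/\sqrt N\big),\qquad e=\frac1{\sqrt N}\sum_{t\le N}a_t\epsilon_t,\qquad w=\pm\sqrt{2s'}\,\frac{\vartheta-e}{\|\vartheta-e\|_2^2}.$$
Let $X_t=(1,w)$ for $t>N$. These rows are predictable.

Draw $\vartheta\sim\mathcal N(0,I)$. The gaussian vector $\vartheta-e$ is centered and uncorrelated with $Y_1,\dots,Y_N$, hence independent of them. So the law of $(Y_1,\dots,Y_N,w)$ does not depend on the sign. The vector $\vartheta+e=N^{-1/2}\sum_{t\le N}a_tY_t$ is a function of these responses. Writing $\vartheta=\frac12(\vartheta+e)+\frac12(\vartheta-e)$, we get for $t>N$
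$$Y_t=\frac{w^T(\vartheta+e)}{2\sqrt N}+\epsilon_t .$$
The whole data set therefore has the same law under both signs. For one of them, $|\tilde\beta_1-\beta_1^0|\ge\sqrt{s'/n}$ with probability at least $1/2$.

The event $\big|\|\vartheta\|_2^2/s'-1\big|\le s'^{-1/4}$ has high probability. So we may fix a $\vartheta$ in it for which the error probability is at least $1/2-o(1)$. For this $\vartheta$, $\|w\|_2\to1$ in probability. Finally,
$$X^TX/n=\tfrac12\operatorname{diag}(0,I)+\tfrac12(1,w)(1,w)^T .$$
Two eigenvalues of this matrix converge to $(3\pm\sqrt5)/4\in(1/6,3/2)$, and the others equal $1/2$. ∎
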